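# With Lossy Acknowledgments, Optimal Version Age on an Erasure Line Costs Θ(N) Transmissions per Slot Without Headers and Θ(√N) with Constant-Size Headers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acknowledgments (ACKs) allow the relays of a line network to fall silent without increasing the Version Age of Information (VAoI) at the destination. With perfect ACKs, this requires no knowledge of versions. We determine what is required when ACKs can be lost. We consider a threshold source and $N$ relays that cannot inspect payloads and must attain exactly the best average VAoI. Each relay link delivers data with probability $p\in(0,1)$ and loses an ACK with probability $\varepsilon\in(0,1)$. Without packet headers, the feedback-aware policy of Delfani and Pappas is optimal at every relay, yet the total update rate is $\varepsilon N/(1-p+p\varepsilon)+O(1)$. With unbounded version numbers, the optimum is $\Theta(\sqrt N)$. We construct headers of size independent of $N$ that come within an additive $O(\ln^2N)$ of this optimum. Three header symbols suffice if $\varepsilon(1-p+p\varepsilon)<(1-p)(1-\varepsilon)^2$. For fixed $p$ and any $\varepsilon$, $O(1+\log^*\frac1{1-\varepsilon})$ symbols suffice.

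## I. Introduction

A status update network should keep its destination current while transmitting as little as possible. The VAoI [2] measures the first goal by the number of versions that a receiver lags behind the source. In a multi-hop network, the second goal depends on whether each relay can tell when its work is done.

Delfani and Pappas [1] study both goals on a line of erasure links. They first minimize the VAoI under a source rate constraint, which leads to a threshold policy. They then minimize the relay update rates subject to keeping this VAoI. Two forwarding policies appear in their analysis. The *VAoI-aware* policy forwards each new version until it is delivered. The *feedback-aware* policy ignores versions and forwards every reception until it is acknowledged. With a threshold source and error-free ACKs, the two coincide, so knowing versions is of no use to the relays.

This conclusion depends on the ACKs being perfect. A lost ACK causes a retransmission, and a version-agnostic receiver treats the second copy as a new update. That copy travels downstream and produces copies of its own. We show that no headerless policy can prevent this cascade while keeping the optimal VAoI. If ACKs are lost as often as data, a relay far from the source must transmit in a fraction $1/(1+p)$ of all slots. This exceeds one half however close $p$ is to one.

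The classical remedy for duplicates is an alternating bit [7]. It fails here because updates preempt one another. If update $A$ is delivered, $B$ is erased and $C$ replaces $B$, then $C$ carries the same bit as $A$ and is discarded. We therefore ask how much version information a packet has to carry.

### A. Main Contributions

All results concern identical relay links, relays that see headers but not payloads, and the exact VAoI constraint of [1].

- We prove that the feedback-aware policy minimizes every relay's rate among all headerless policies, even those with unlimited memory, synchronized clocks and shared randomness (Theorem 1).
- We compute this minimum. The total is linear in $N$ for every $\varepsilon>0$ (Theorem 2), whereas version numbers give $\Theta(\sqrt N)$ (Proposition 2).
- We show that an alternating bit with one escape symbol matches version numbers up to an additive $O(\ln^2N)$, under an explicit condition. For equal data and ACK loss, the condition is $p>1/\sqrt2$ (Theorem 3).
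- We obtain the same guarantee for every $\varepsilon<1$ with $\log_2(1+\log^*\frac1{1-\varepsilon})+O(1)$ header bits, for fixed $p$ (Theorem 4).
- For one header bit we prove the weaker bound $O(\sqrt N+e^{-c/\varepsilon}N)$ (Theorem 5). Whether one bit gives $O(\sqrt N)$ at fixed $\varepsilon$ remains open.

### B. Related Works

For multi-hop networks with memoryless service, the optimality of preemptive forwarding is shown in [3], and the additivity of age along a line in [4]. The value of feedback and the effect of delayed feedback on freshness are studied in [5], [6]. The closest work is [1], which assumes perfect ACKs and obtains the relay rates from a Markov chain whose size is exponential in $N$.

The need for headers in reliable data transfer is a classical subject [7], [8], and our converse adapts its indistinguishability method. That literature requires each message to be delivered exactly once. Here messages may be lost or duplicated, but the newest one may not be delayed. To our knowledge, header size has not been analyzed under this requirement.

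With perfect ACKs, updates move as coalescing random walks. In continuous time this is the asymmetric simple inclusion process, in which site $n$ is occupied with probability asymptotic to $1/\sqrt{\pi n}$ [9]. The square-root law in Proposition 2 is a slotted counterpart, and we do not claim it as new. Proposition 1 uses the empty-interval method of [9], [10]. It is also known that branching gives coalescing walks a positive equilibrium density [10], [11]. Our constructions draw on the observation from statistical physics that branching which needs two nearby particles can die out [12].

## II. System Model and Formulation

### A. Links and ACK Feedback

As in [1], node $0$ is the source, nodes $1,\dots,N$ are relays, and node $N+1$ is the destination. Node $i$ stores one update, whose version is $V_i(t)$, with $V_i(0)=0$. Its VAoI is $\Delta_i(t)=V_0(t)-V_i(t)$. Versions evolve as $V_0(t+1)=V_0(t)+w(t)$, where $w(t)\sim\mathrm{Bernoulli}(p_g)$.

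Let $a_i(t)=1$ if node $i$ transmits in slot $t$, and let $h_i(t)$ be the success indicator of link $i\to i+1$. If $a_i(t)h_i(t)=1$, then $V_{i+1}(t+1)=V_i(t)$. Otherwise $V_{i+1}$ is unchanged. The success probability is $p_0$ on link $0$ and $p$ on the other links, with $p_g,p_0,p\in(0,1)$.

The source has reliable feedback and transmits exactly when $\Delta_1(t)\ge K$, for a fixed $K\ge1$. A random mixture of two such thresholds, as in [1, Theorem 2], is handled by conditioning on the threshold drawn.

On a relay link, each reception automatically triggers one ACK, which carries no other information. The ACK reaches node $i$ within the slot if $b_i(t)=1$, where $b_i(t)\sim\mathrm{Bernoulli}(1-\varepsilon)$ and $0<\varepsilon<1$. All the variables $w,h,b$ are independent. A slot with $h_i(t)b_i(t)=1$ is an *ACK opportunity*. We write
$$q=1-p,\qquad \tilde p=p(1-\varepsilon),\qquad \tilde q=1-\tilde p=q+p\varepsilon .$$

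### B. Forwarding Policies and Headers

Under a *$Q$-ary policy*, each relay transmission carries the stored update and one of $Q$ header symbols. A relay's decisions may depend on the slot number, on shared randomness independent of $(w,h,b)$, and on its past reception times, received headers, actions and ACKs. They may not depend on payloads. Thus $Q=1$ means no header. For $Q=\infty$, we also let relays read version numbers.

A *retransmission policy* accepts some receptions as *jobs*. A reception accepted in slot $s-1$ creates a job at time $s$, and the relay then transmits in every slot until it gets an ACK. Each transmission belongs to the latest job. Node 1 accepts every reception.

Such a policy is *safe* if the next node always accepts the first reception of each job. Any other accepted reception is a *duplicate*. Two safe policies serve as references:

- The feedback-aware policy $\theta^{\rm fa}$ accepts every reception and needs no header.
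- The VAoI-aware policy $\theta^{\rm va}$ accepts exactly the receptions that bring a new version.

### C. Problem Formulation

Let $\bar\eta_i$ and $\bar\Delta_i$ be the upper limits of the time averages of $\mathbb E a_i(t)$ and $\mathbb E\Delta_i(t)$. Under the always-update policy, every relay transmits in every slot. Its versions satisfy $V_i^{\rm au}(t)\ge V_i(t)$ for every policy, and [1, Theorem 1] gives
$$\bar\Delta_i^{\rm au}=\bar\Delta_1+(i-1)p_g/p. \tag{1}$$

We call a policy *feasible* if $\bar\Delta_{N+1}=\bar\Delta^{\rm au}_{N+1}$, which is the constraint of problem $\mathcal P_2$ in [1]. We study
$$R_Q(N)=\inf\Big\{\sum_{i=1}^N\bar\eta_i:\ \text{the policy is feasible and $Q$-ary}\Big\}.$$

Constants $c,C$ and those in $O(\cdot)$ never depend on $N$ or on node indices. Unless stated otherwise, they may depend on the other parameters.

## III. Update Rate Optimization

Relay $i$ has a *miss* at time $t$ if $V_i(t)>V_{i+1}(t)$ and $a_i(t)=0$. A sequence of events indexed by $t$ is *negligible* if the time average of its probabilities tends to zero.

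**Lemma 1.** Every safe retransmission policy is feasible. Under any feasible policy, the misses of each relay and the events $\{V_i(t)\ne V_i^{\rm au}(t)\}$ are negligible.

*Proof.* See Appendix A.

**Theorem 1.** For every relay $i$:

(a) every feasible policy, with any header, has $\bar\eta_i\ge\bar\eta_i^{\rm va}$;

(b) every feasible headerless policy has $\bar\eta_i\ge\bar\eta_i^{\rm fa}$.

Hence $\theta^{\rm va}$ attains $R_\infty(N)$ and $\theta^{\rm fa}$ attains $R_1(N)$.

*Proof.* See Appendix B.

Every retransmission policy in this paper is *regular*, in the following sense. It is safe, and whether a reception is accepted is a time-invariant function of a bounded number of the sender's latest job times and of the link variables from then up to that reception. Two source chains driven by the same $(w,h_0)$ eventually coincide. By induction along the line, so do the resulting job times. We may therefore compute the rates of a regular policy in the stationary system on $t\in\mathbb Z$, and we extend the line indefinitely.

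Let $J_n$ be the set of job times at node $n$, and let
$$Z_n(t)=t-\max\{s\in J_n:s\le t\}.$$
The variable $Z_1$ has an exponential tail and does not depend on $\varepsilon$. Indeed, any $K+1$ consecutive slots contain a source delivery with conditional probability at least $p_g^Kp_0$.

Let $G$ and $\tilde G$ be geometric variables on $\{0,1,\dots\}$ with $\mathbb P(G\ge j)=q^j$ and $\mathbb P(\tilde G\ge j)=\tilde q^{\,j}$.

**Proposition 1.** Under $\theta^{\rm fa}$, with $G,\tilde G,Z_n$ independent,
$$\bar\eta_n=\mathbb E\,\tilde q^{\,Z_n},\qquad Z_{n+1}\overset d=G+(Z_n-\tilde G)^+ . \tag{2}$$

*Proof.* See Appendix C.

**Theorem 2.** With $Z_n$ as in (2), the headerless optimum is
$$R_1(N)=\frac{\varepsilon N}{\tilde q}+\frac{\tilde p}{\tilde q}\big(\mathbb EZ_{N+1}-\mathbb EZ_1\big)=\frac{\varepsilon N}{1-p+p\varepsilon}+O(1). \tag{3}$$
Moreover, $\bar\eta_n^{\rm fa}\to\varepsilon/\tilde q$ as $n\to\infty$.

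*Proof.* See Appendix D.

For $\varepsilon=q$, the limit is $1/(1+p)$. Equation (3) also gives $R_1(N)\ge\varepsilon N-(p/q)\mathbb EZ_1$ for all $\varepsilon$. A headerless total of $O(\sqrt N)$ therefore requires $\varepsilon=O(N^{-1/2})$.

## IV. Update Rates Under Constant-Size Headers

Our policies do not eliminate duplicates. They confine most duplicates to jobs that closely follow other jobs. Such jobs also tend to merge, so the cascade can die out.

### A. Analysis of the Gaps Between Jobs

Fix a regular policy. List $J_n$ as $\dots<s_0<s_1<\dots$, and put $g_k=s_k-s_{k-1}$. For a nonnegative quantity $f_k$ attached to job $k$, let
$$\langle f_k\rangle_n=\mathbb E\sum_k f_k\mathbf 1\{s_k=0\}$$
be its mean total per slot. By stationarity, a mean total does not change if its terms are reassigned to other time points by a time-invariant rule. The job intensity is $\nu_n=\langle1\rangle_n$, and
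$$\langle g\rangle_n=1,\qquad \langle g^2\rangle_n=2\mathbb EZ_n+1,\qquad \bar\eta_n=\frac{\nu_n-\langle\tilde q^{\,g}\rangle_n}{\tilde p}. \tag{4}$$
The last identity holds because a job is transmitted until an ACK or the next job.

The *lag* of a duplicate is its distance from the preceding point of $J_{n+1}$. Let $L_k$ be the sum of the lags of the duplicates of job $k$, and let $\sigma_n=\langle L_k\rangle_n$. For $\lambda\in[q,1)$, define $\varphi_\lambda(0)=0$ and
$$\varphi_\lambda(g)=A-(A-1)\lambda^g\quad(g\ge1),\qquad A=\frac{p^2\lambda}{q(1-\lambda)^2}.$$

**Lemma 2.** We have $0\le\varphi_\lambda\le A$ and $\mathbb E\varphi_\lambda(1+G)=p\lambda/(q(1-\lambda))$. Every regular policy satisfies
$$\langle\varphi_\lambda(g)\rangle_{n+1}\le\langle\varphi_\lambda(g)\rangle_n-\langle\lambda^g\rangle_n+\Big\langle\sum_{\text{duplicates of }k}\varphi_\lambda(\text{lag})\Big\rangle_n . \tag{5}$$
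Consequently, there is $C_0=C_0(p)$ such that, for $X\ge2/p$ and $M\le N$,
$$\sum_{n=M}^N\langle e^{-g/X}\rangle_n\le C_0\Big(\min\{X^2\nu_M,X\}+X\sum_{n=M}^N\sigma_n\Big). \tag{6}$$

*Proof.* See Appendix E.

**Proposition 2.** With unrestricted headers,
$$R_\infty(N)=\frac1{\tilde p}\sum_{n=1}^N\nu_n^{\rm va}+O(1)\sim\frac2{1-\varepsilon}\sqrt{\frac N{\pi q}} .$$
In addition, $\mathbb P(Z_n^{\rm va}\ge x)\le Ce^{-cx/\sqrt n}$.

*Proof.* See Appendix F.

**Lemma 3.** If a regular policy satisfies $\sum_{n\ge M}\sigma_n\le C\nu_M$ for all $M$, then its total update rate is $R_\infty(N)+O(\ln^2N)$.

*Proof.* See Appendix G.

### B. Three Header Symbols

Each relay stores one bit and uses the symbols $0$, $1$ and $*$:

- A job that finds the relay idle flips the stored bit and uses it as its header.
- A job that preempts an unacknowledged job uses the header $*$.
- The receiver rejects a reception exactly when its header is a bit equal to the previously received header.

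The policy is safe. If a job carries a bit, its predecessor was acknowledged, and hence received. That predecessor carried $*$ or the opposite bit.

**Theorem 3.** If
$$\kappa:=\frac{\varepsilon(q+p\varepsilon)}{q(1-\varepsilon)^2}<1,$$
then $R_3(N)=R_\infty(N)+O(\ln^2N)$, and the policy above meets this bound.

*Proof.* See Appendix H.

For $\varepsilon=q$ we have $\kappa=(1-p^2)/p^2$, so the condition becomes $p>1/\sqrt2$.

### C. Arbitrary ACK Loss

When ACKs are rare, the sender can instead state how far back a short counter is unambiguous. Fix an integer $m$, large in terms of $p$. Define
$$\tau_0=m-1,\qquad \tau_{j+1}=\lfloor q^{-\tau_j/5}\rfloor,$$
stopping at the first index $I$ with $\tau_I\ge25/\tilde p^2$. Put $\tau_\infty=\infty$.

In slot $t$, job $k$ carries the header $(k\bmod m,\ j)$. The level is $j=\infty$ if an ACK has arrived in $[s_{k-m+1},t)$, or if fewer than $m$ jobs have occurred. Otherwise, $j$ is the largest index up to $I$ with $\tau_j\le t-s_{k-m+1}$.

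The receiver rejects a reception exactly when the previous one had the same residue and occurred at most $\tau_j$ slots earlier. In that case the previous reception belongs to one of the jobs $k-m+1,\dots,k$, and equal residues force it to be job $k$. The policy is therefore safe.

**Theorem 4.** There is $C(p)$ such that, for every $\varepsilon\in(0,1)$ and every
$$Q\ge C(p)\Big(1+\log^*\frac1{1-\varepsilon}\Big),$$
we have $R_Q(N)=R_\infty(N)+O(\ln^2N)$. Here $\log^*$ is the iterated logarithm.

*Proof.* See Appendix I.

### D. One Header Bit

Fix a timer $\tau$. A job uses header $0$ if the relay was silent in the preceding $\tau$ slots, and header $1$ otherwise. The receiver rejects a reception exactly when it and the previous one both have header $0$ and are at most $\tau$ slots apart. Two such receptions belong to the same job, so the policy is safe.

**Theorem 5.** There are $c,C>0$, depending only on $p$, such that for all $N$ and $\varepsilon$,
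$$R_2(N)\le C\big(\sqrt N+e^{-c/\varepsilon}N\big).$$

*Proof.* See Appendix J.

One bit thus keeps the total at $O(\sqrt N)$ for ACK loss up to order $1/\ln N$.

## V. Numerical Results

The table evaluates the leading terms in Theorem 2, Proposition 2 and Theorem 3. These are asymptotic formulas, not simulations, and they do not predict the savings on short lines.

| $p$ | $\varepsilon$ | $\kappa$ | No header | Three symbols or version numbers |
|---|---|---|---|---|
| 0.80 | 0.01 | 0.011 | $0.048N$ | $2.55\sqrt N$ |
| 0.80 | 0.20 | 0.563 | $0.556N$ | $3.15\sqrt N$ |
| 0.90 | 0.10 | 0.235 | $0.526N$ | $3.96\sqrt N$ |
| 0.99 | 0.01 | 0.020 | $0.503N$ | $11.4\sqrt N$ |

The first and last rows have the same ACK loss, yet the better data link has about ten times the headerless cost. Copies merge only when one of them is erased, so reliable data links remove duplicates slowly.

## VI. Conclusion

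On an erasure line with identical relay links and exactly optimal VAoI, the feedback-aware policy of [1] cannot be improved without headers or payload inspection. Any fixed ACK loss makes its total rate linear in $N$. A header of size independent of $N$ recovers the square-root optimum, including its leading constant. Two questions remain: whether one bit suffices at fixed ACK loss, and how the headerless bound changes when a small VAoI increase is allowed.

## Appendix A: Proof of Lemma 1

Under a safe policy, induction on $i$ shows that every increase of $V_i$ creates a job. If $V_i>V_{i+1}$, no transmission has succeeded since that increase, so the relay is still transmitting. There are no misses, and hence $V_i=V_i^{\rm au}$ for all $i$.

Now take a feasible policy, and put $D_j=V_j-V_{j+1}\ge0$. Since $h_j(t)$ is independent of $a_j(t)D_j(t)$,
$$\mathbb EV_{j+1}(T)=p\sum_{t<T}\mathbb E[a_j(t)D_j(t)].$$
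Summing over $j$ gives
$$\sum_{t<T}\mathbb E[\Delta_i(t)-\Delta_1(t)]=\sum_{j=1}^{i-1}\Big(\frac{\mathbb EV_{j+1}(T)}p+\sum_{t<T}\mathbb E[(1-a_j(t))D_j(t)]\Big). \tag{7}$$

The sequence $\mathbb E\Delta_{N+1}(t)$ has bounded time averages and grows by at most one per slot. It is therefore $O(\sqrt t)$, and $\mathbb EV_{j+1}(T)=p_gT-o(T)$.

Take $i=N+1$ in (7). By (1) and feasibility, each last sum is $o(T)$, so misses are negligible. Then (7) shows that $\mathbb E\Delta_i$ and $\mathbb E\Delta_i^{\rm au}$ have the same time average for every $i$. As $V_i^{\rm au}-V_i$ is a nonnegative integer, the remaining claim follows. ∎

## Appendix B: Proof of Theorem 1

We use the following *modification principle*. Suppose that every outcome in an event $\mathcal A$ can be moved into an event $\mathcal B$ by changing $w,h,b$ only within a fixed window of $W$ slots. Then
$$\mathbb P(\mathcal A)\le C_{N,W}\,\mathbb P(\mathcal B).$$
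To see this, condition on all other randomness. There are finitely many assignments in the window, and each has probability at least $1/C_{N,W}$.

Run the given policy and the reference policy on the same variables. Let $E_i(t)$ be the event that relay $i$ transmits in slot $t$ under the reference policy but not under the given one. It suffices to show that $E_i(t)$ is negligible.

On $E_i(t)$, let $s\le t$ be the time of the latest reference job at relay $i$. Link $i$ has no ACK opportunity in $[s,t)$. We may thus assume $t-s\le W$, at the cost of an event of probability at most $\tilde q^{\,W}$.

*(a)* The reference is $\theta^{\rm va}$, so $V_i^{\rm au}$ increases at time $s$. By Lemma 1, outside a negligible event,
$$V_{i+1}(s)\le V_i^{\rm au}(s-1)<V_i^{\rm au}(s)=V_i(s).$$
Set $h_i=0$ on $[s,t)$. Nothing upstream changes, and relay $i$ still gets no ACK in these slots. It is therefore still silent at time $t$, which is now a miss. Apply the modification principle and Lemma 1, and let $W\to\infty$.

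*(b)* The reference is $\theta^{\rm fa}$, and we use induction on $i$. For $i=1$ the two references agree. Let $i\ge2$, and suppose that $E_j$ is negligible for $j<i$. Outside a negligible event, the given policy also produces a reception at relay $i$ in slot $s-1$.

Consider a block of $K+N+1$ slots in which all $w$ and $h$ equal $1$ and all $b$ equal $0$. At its end, every reference relay is transmitting. Disjoint blocks are independent. Hence, except with a probability $\delta(W')$ that tends to zero as $W'\to\infty$, there is a time
$$r\in[t-W',\ t-W-i-K]$$
at which all reference relays transmit. Modify the slots in $[r,t)$ as follows:

1. Set $w=1$, and set $h_0=1$ in slot $s-i$ only.
2. Set $b_j=0$ for $1\le j<i$, and $h_j=1$ for $1\le j<i-1$.
3. Set $h_{i-1}=1$ exactly in the slots in which relay $i$ originally had a reception under the given policy.
4. Set $h_i=0$ on $[s,t)$.

The reference relays $1,\dots,i-1$ now transmit throughout $[r,t)$. So either $E_j(u)$ occurs for some $j<i$ and $u\in[r,t)$, or these relays transmit throughout under the given policy too.

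In the second case, relay $i$ sees exactly its original receptions and ACKs. There are no headers, so it is silent at time $t$. Since $s-i\ge r+K$, the source delivers a new version in slot $s-i$. This version advances one hop per slot and first reaches relay $i$ at time $s$. By step 4 it has not reached node $i+1$ at time $t$. Relay $i$ thus has a miss.

Both cases are negligible events. By the modification principle, the upper time average of $\mathbb P(E_i(t))$ is at most $\tilde q^{\,W}+\delta(W')$. Let $W'\to\infty$ and then $W\to\infty$. ∎

## Appendix C: Proof of Proposition 1

Let $\tilde G(t)$ count the consecutive slots immediately before $t$ that are not ACK opportunities on link $n$. Relay $n$ transmits in slot $t$ exactly when $Z_n(t)\le\tilde G(t)$. Since $J_n$ is independent of link $n$, this gives $\bar\eta_n=\mathbb E\tilde q^{\,Z_n}$.

Fix a window $[l,t]$ of $x$ slots, and let $t-G$ be the last slot up to $t$ with $h_n=1$. The window contains a reception if and only if
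$$G<x\quad\text{and}\quad J_n\cap[l-\tilde G(l),\,t-G]\ne\emptyset .$$
For sufficiency, a job at a time $s$ in this interval keeps the relay active until the first successful slot at or after $\max(s,l)$. For necessity, a reception in slot $u\in[l,t]$ has $u\le t-G$, and no ACK opportunity lies between its job and $u$.

On $\{G<x\}$, the variables $G$ and $\tilde G(l)$ depend on disjoint slots. By stationarity of $J_n$,
$$\mathbb P(Z_{n+1}<x)=\mathbb P(G<x,\ Z_n<x-G+\tilde G)=\mathbb P\big(G+(Z_n-\tilde G)^+<x\big).\qquad∎$$

## Appendix D: Proof of Theorem 2

Memorylessness gives $\mathbb E(\tilde G-Z_n)^+=\bar\eta_n\tilde q/\tilde p$. Taking expectations in (2),
$$\mathbb EZ_{n+1}-\mathbb EZ_n=\frac qp-\frac{\tilde q}{\tilde p}+\frac{\tilde q}{\tilde p}\bar\eta_n=\frac{\tilde q\bar\eta_n-\varepsilon}{\tilde p}.$$
Summing over $n$ and applying Theorem 1 proves the first equality in (3).

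Let $U_j$ be a random walk from zero with steps distributed as $G-\tilde G$, and put $U_n^*=\max_{0\le j\le n}U_j$. The variables $(Z_n-\tilde G)^+$ follow a Lindley recursion with these steps, started at a value at most $Z_1$. Unrolling it gives
$$G+U^*_{n-1}\ \le_{\rm st}\ Z_{n+1}\ \le_{\rm st}\ G+U^*_{n-1}+Z_1, \tag{8}$$
with independent summands.

For steps with negative mean and finite variance, $\mathbb EU_\infty^*$ is finite and the Lindley recursion converges in law [13]. Hence $\mathbb EZ_n=O(1)$ and $\bar\eta_n$ converges. By (3), its limit is $\varepsilon/\tilde q$. ∎

## Appendix E: Proof of Lemma 2

Let $F(s)=1+\min\{u\ge s:h_n(u)=1\}$. By safety, $J_{n+1}$ consists of the points $F(s_k)$ and the duplicates. Put $\hat g_k=F(s_k)-F(s_{k-1})$. Given $J_n$ with $g_k=g$,
$$\hat g_k\overset d=(g-G+G')\,\mathbf 1\{G<g\}, \tag{9}$$
where $G'$ is an independent copy of $G$. The duplicates of job $k$ divide $\hat g_{k+1}$ into their lags and a remainder $\hat g_{k+1}-L_k$.

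Direct expansion gives
$$A-1=\frac{(1-q\lambda)(\lambda-q)}{q(1-\lambda)^2}\ge0,$$
so $\varphi_\lambda$ is nondecreasing and lies in $[0,A]$. The formula for $\mathbb E\varphi_\lambda(1+G)$ follows from $\mathbb E\lambda^{1+G}=p\lambda/(1-q\lambda)$.

For $\lambda>q$, summing the geometric series in (9) yields
$$\mathbb E[\lambda^{\hat g};\hat g>0]=\frac{p^2\lambda(\lambda^g-q^g)}{(1-q\lambda)(\lambda-q)}=\frac A{A-1}(\lambda^g-q^g).$$
Since $\mathbb P(\hat g>0)=1-q^g$,
$$\mathbb E\varphi_\lambda(\hat g)=A(1-\lambda^g)=\varphi_\lambda(g)-\lambda^g .$$
This also holds for $\lambda=q$, where $A=1$. By monotonicity, the remainder of $\hat g_{k+1}$ contributes at most $\varphi_\lambda(\hat g_{k+1})$. This proves (5).

For $X\ge2/p$, take $\lambda=e^{-1/X}\ge1-p/2$. Then $1-\lambda\ge1/(2X)$, and
$$\varphi_\lambda(g)\le\min\{A,\ 1+A(1-\lambda)g\}\le C_0\min\{X^2,Xg\}.$$
Summing (5) over $n$ gives (6). ∎

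## Appendix F: Proof of Proposition 2

The policy $\theta^{\rm va}$ has no duplicates. By (5) with $\lambda=\tilde q$, the sum $\sum_n\langle\tilde q^{\,g}\rangle_n$ is finite. The first equality now follows from (4) and Theorem 1.

Let $v=\operatorname{Var}G=q/p^2$. The variable $g-G+G'$ has second moment $g^2+2v$. Conditioned on $G\ge g$, it has second moment $2v$. Thus (9) gives
$$\mathbb E\hat g^2=g^2+2v(1-q^g). \tag{10}$$
Without duplicates, $\nu_{n+1}=\langle1-q^g\rangle_n$. Hence, by (4),
$$v\sum_{n=2}^N\nu_n^{\rm va}=\mathbb EZ_N^{\rm va}-\mathbb EZ_1. \tag{11}$$

The job times of $\theta^{\rm va}$ are those of $\theta^{\rm fa}$ with perfect ACKs. The derivation of (8) applies in that case too, with a centered walk whose steps have variance $2v$. The identity $\mathbb EU_n^*=\sum_{j=1}^n\mathbb EU_j^+/j$ [13] and the central limit theorem give
$$\mathbb EZ_N^{\rm va}\sim2\sqrt{vN/\pi}.$$
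Substituting in (11) proves the asymptotic formula.

Finally, Doob's inequality gives $\mathbb Ee^{\alpha U_n^*}\le4\mathbb Ee^{\alpha U_n}$. This is bounded for $\alpha=c/\sqrt n$ with $c$ small. The tail bound follows from (8) and the exponential tails of $G$ and $Z_1$. ∎

## Appendix G: Proof of Lemma 3

We first describe the repeated receptions of a job. Starting at $s_k$, let $H$ be the number of successful slots whose ACK is lost before the first ACK opportunity. Let $\ell_1,\ell_2,\dots$ be the spacings between successive successful slots. These variables are independent of each other, of $J_n$, and of link $n$ before $s_k$. Moreover,
$$\mathbb P(H\ge j)=\varepsilon^j,\qquad \ell_j\overset d=1+G,\qquad L_k\le\ell_1+\dots+\ell_H. \tag{12}$$
In particular, $\bar L_k:=\mathbb E[L_k\mid J_n]\le\varepsilon/\tilde p$.

The duplicates of job $k$ reduce the sum of squared gaps by at most $2L_k\hat g_{k+1}$. We have $\hat g_{k+1}\le g_{k+1}+G'$, where $G'$ counts the consecutive erasures starting at $s_{k+1}$. Given $J_n$, the variable $L_k$ depends only on earlier slots. Hence
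$$\mathbb E[L_k\hat g_{k+1}\mid J_n]\le\bar L_k\,g_{k+1}/p .$$
Each lag is at least one, so $\nu_{n+1}\le\langle1-q^g\rangle_n+\sigma_n$. Together with (10), these bounds give
$$\langle g^2\rangle_{n+1}\ge\langle g^2\rangle_n+2v\nu_{n+1}-C\langle\bar L_kg_{k+1}\rangle_n . \tag{13}$$

Safety implies $J_n\supseteq J_n^{\rm va}$, so $Z_n\le Z_n^{\rm va}$. At least half the slots in a gap longer than $x$ have $Z_n\ge(x-1)/2$. Therefore
$$\langle\bar L_kg_{k+1}\rangle_n\le x\sigma_n+C\,\mathbb P\big(Z_n^{\rm va}\ge(x-1)/2\big).$$
Choose $x=C'\sqrt n\ln(n+1)$ with $C'$ large. By Proposition 2, the last term is $O(n^{-2})$.

Write $S_N=\sum_{n\le N}\nu_n$. Summing (13) and comparing with (11) gives
$$S_N\le S_N^{\rm va}+C+C\sum_{n\le N}\sigma_n\sqrt n\ln(n+1). \tag{14}$$

Let $B_M=\sum_{n\ge M}\sigma_n$. This sequence is nonincreasing, so the hypothesis implies $B_M\le CS_M/M$. We apply (14) three times, using $S_N^{\rm va}=O(\sqrt N)$:

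1. Since $B_1<\infty$, we have $S_N=O(\sqrt N\ln(N+1))$.
2. Hence $B_M=O(M^{-1/2}\ln(M+1))$. The block $2^j\le n<2^{j+1}$ contributes $O((j+1)^2)$ to (14), so $S_N=O(\sqrt N)$.
3. Hence $B_M=O(M^{-1/2})$. Each block now contributes $O(j+1)$, so $S_N\le S_N^{\rm va}+O(\ln^2N)$.

By (4), the total rate is at most $S_N/\tilde p$. Proposition 2 gives the upper bound, and feasibility gives the lower bound $R_\infty(N)$. ∎

## Appendix H: Proof of Theorem 3

Only jobs with header $*$ produce duplicates. Job $k$ has this header exactly when $[s_{k-1},s_k)$ contains no ACK opportunity. Given $J_n$, this has probability $\tilde q^{\,g_k}$ and is independent of the variables in (12). The lags of its duplicates form an initial segment of $\ell_1,\dots,\ell_H$.

Take $\lambda=\tilde q$ in Lemma 2. The last term of (5) is at most
$$\langle\tilde q^{\,g}\rangle_n\cdot\frac\varepsilon{1-\varepsilon}\cdot\frac{p\tilde q}{q\tilde p}=\kappa\langle\tilde q^{\,g}\rangle_n .$$
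Summing (5) gives
$$(1-\kappa)\sum_{n\ge M}\langle\tilde q^{\,g}\rangle_n\le A\nu_M .$$
Since $\sigma_n\le(\varepsilon/\tilde p)\langle\tilde q^{\,g}\rangle_n$, Lemma 3 applies. ∎

## Appendix I: Proof of Theorem 4

Take $m\ge2/p$ large enough that the $\tau_j$ increase and $\tau_{j+2}\ge2^{\tau_j}$. Then $I\le2\log^*(25/\tilde p^2)+2$, so the alphabet size $m(I+2)$ has the stated bound.

Condition on $J_n$. For a slot $t\in[s_k,s_{k+1})$, put $y=t-s_{k-m+1}\ge\tau_0$. We claim that a duplicate occurs in this slot with probability at most $y^{-5}$.

- If $\tau_j\le y<\tau_{j+1}$ with $j<I$, a duplicate requires erasures in the preceding $\tau_j$ slots. This has probability $q^{\tau_j}\le\tau_{j+1}^{-5}\le y^{-5}$.
- If $y\ge\tau_I$, a duplicate requires that the preceding $y$ slots contain no ACK opportunity. This has probability at most $e^{-\tilde py}\le e^{-5\sqrt y}\le y^{-5}$.

If the last duplicate of job $k$ occurs in slot $t$, then $L_k\le y$. Put $Y=s_k-s_{k-m+1}\ge\max(g_k,m-1)$. Then
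$$\bar L_k\le\sum_{y\ge Y}y^{-4}\le2Y^{-3}\le16e\sum_{X\in\{m,2m,4m,\dots\}}X^{-3}e^{-g_k/X}.$$
The last step keeps one term with $Y\le X\le2Y$. Applying (6) to each $X$ gives
$$\sum_{n=M}^N\sigma_n\le32eC_0\Big(\frac{\nu_M}m+\frac1{m^2}\sum_{n=M}^N\sigma_n\Big).$$
Enlarge $m$ so that $m^2\ge64eC_0$, and let $N\to\infty$. The hypothesis of Lemma 3 follows. ∎

## Appendix J: Proof of Theorem 5

Constants here depend only on $p$. Since $R_2(N)\le N$, we may assume that $\varepsilon\le1/2$ is small and $N$ is large. Let $\tau\ge2/p$.

Given $J_n$, job $k$ has header $1$ with probability
$$\tilde q^{\,(g_k-\tau)^+}\le e\cdot e^{-g_k/\tau},$$
because $\tilde q\le1-p/2\le e^{-1/\tau}$. By (12), the conditional mean of $L_k$ for such a job is at most $2\varepsilon/p$.

A job with header $0$ has a duplicate only if $\ell_j>\tau$ for some $j\le H$. Its contribution to $\bar L_k$ is at most
$$\mathbb E\sum_{i,j\le H}\ell_i\mathbf 1\{\ell_j>\tau\}\le\mathbb E[H^2]\,(\tau+1/p)\,q^\tau\le C\varepsilon\tau q^\tau .$$

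Write $S=\sum_{n\le N}\nu_n$ and $\Sigma=\sum_{n\le N}\sigma_n$. These two estimates and (6) with $X=\tau$ give
$$\Sigma\le C_1\varepsilon\tau\,(1+\Sigma+q^\tau S).$$
Choose $\tau=\lfloor1/(2C_1\varepsilon)\rfloor$, so that $\Sigma\le1+q^\tau S$.

Since $1\le e^{-g/X}+g/X$, a second use of (6) gives, for every $X\ge2/p$,
$$S\le N/X+C_0X(2+q^\tau S).$$
Taking $X=\min\{\sqrt N,\ q^{-\tau}/(2C_0)\}$ yields $S\le C(\sqrt N+q^\tau N)$. Finally, $q^\tau\le Ce^{-c/\varepsilon}$, and by (4) the total rate is at most $2S/p$. ∎
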